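\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\col}[1]{A_{\bullet,#1}}
\newcommand{\dtau}{\frac{d\tau}{\tau^{2}}}

\title[The Limit of Particle Tomography]{Belief Propagation Attains the Information-Theoretic Limit of Particle Tomography in Wide Light Sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\begin{abstract}
How many randomly placed particles can be located from a few tomographic projections? We answer this question asymptotically for a box-shaped light sheet of thickness $d$ cells, observed without noise by $\ell\ge3$ parallel-beam cameras. The viewing directions are distinct and cross the sheet, and every cell is seen by one pixel of each camera, no two cells by the same $\ell$ pixels. The critical number of particles per pixel is $(\lambda_\ell/d)^{1/(\ell-1)}$. The constant $\lambda_\ell$ is given by a variational formula, does not depend on the directions, and lies between $e^{\ell-1}-2$ and $e^{\ell-1}$. Below the critical density, belief propagation locates all but an arbitrarily small fraction of the particles, in a number of rounds independent of $d$. Above it, no method can do so if the particles are equally bright and the sheet is sufficiently wide. In the limit of wide sheets we also determine the entropy of the posterior distribution, and show that belief propagation computes the posterior mean at all but countably many densities.
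\end{abstract}

\maketitle

\section{Introduction}

Tomographic particle image velocimetry \cite{Elsinga} seeds a fluid with tracer particles, illuminates a sheet of it, and records the sheet with a few cameras. Locating the particles means solving a severely underdetermined linear system
\begin{equation}\label{eq:Axb}
Ax=b,\qquad x\ge0,
\end{equation}
where $A$ is the incidence matrix of projection rays and cells. Dense seeding resolves the flow better, but it also creates \emph{ghosts}: empty cells that look occupied from every camera. The basic design question is how dense the seeding may be.

Petra and Schn\"orr \cite{PS} posed this as an average case problem of compressive sensing. They discard all dark rays and the cells on them, compute the expected dimensions of the remaining \emph{reduced system}, and derive critical sparsity values from the ratio of these dimensions. This leaves open where the true limit lies, and whether a feasible method reaches it. There are reasons to doubt the latter. Reconstruction from three or more projections is NP-hard in the worst case \cite{GGP}, and for the closest random model a gap between statistical and computational limits is conjectured \cite{ATSZ,VY}.

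We determine the limit for recovering all but a vanishing fraction of equally bright particles in a wide light sheet from noise-free data, and show that there is no such gap. Rays near the lateral edge of the sheet are short and carry few ghosts. Once the particles there are found, the edge has effectively moved inwards. We prove that this front can only stop at densities where recovery is impossible anyway. In coding theory this effect is engineered on purpose and is called \emph{spatial coupling}. A tomographic sensor cannot be designed freely, but it turns out to be spatially coupled already.

\subsection*{Contribution and Organization}
Section \ref{sec:prelim} describes the imaging model, the algorithm and related work. Section \ref{sec:main} defines the critical density and states the main result, Theorem \ref{thm:main}. Section \ref{sec:reduced} determines the local structure of the reduced system, and Section \ref{sec:front} analyzes the front. Section \ref{sec:optimal} proves that no estimator does better. Explicit bounds on the critical density are derived and discussed in Section \ref{sec:bounds}.

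\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $|X|$ for cardinality or volume, and $\col{c}$ for a column of $A$. $H$ denotes Shannon entropy, with natural logarithms and $0\log0=0$. The one-sided derivatives of $f$ are $f'_\pm$. The set of laws on $[0,\infty)$ with mean at most $1$ is denoted by $\calP$. It is compact under weak convergence. When random variables are specified only through their laws, the factors of a product are taken to be independent.

\section{Preliminaries}\label{sec:prelim}

\subsection{Imaging Setup and Representation}\label{sec:setup}
Let $D\in\{2,3\}$. A sheet of \textbf{thickness} $d\in\N$ and \textbf{aspect ratio} $a\in\N$ consists of the \textbf{cells}
\[
C=[ad]^{D-1}\times[d].
\]
The last coordinate is called depth. There are $\ell\ge3$ \textbf{cameras} with fixed viewing directions $(\theta_i,1)$, where $\theta_1,\dots,\theta_\ell\in\R^{D-1}$ are distinct. The cell $c=(y,z)$ lies on the $\ell$ \textbf{rays}
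\[
r_i(c)=\big(i,\;y-\lfloor\theta_iz\rfloor\big),\qquad i\in[\ell].
\]
We identify a ray $r$ with its set of cells, so $|r|\le d$, and denote the set of rays by $R$. The \textbf{measurement matrix} $A\in\{0,1\}^{R\times C}$ is the incidence matrix. We assume throughout that
\begin{equation}\label{eq:distinct}
\text{no two columns of $A$ coincide.}
\end{equation}
Two cells of depths $z,z'$ that share their rays in cameras $i\ne j$ satisfy $\|\theta_i-\theta_j\|_\infty|z-z'|<2$. Hence two different rays have $O(1)$ cells in common, and \eqref{eq:distinct} holds whenever $\|\theta_i-\theta_j\|_\infty\ge2$ for some pair. It also holds whenever all $\theta_i$ are integer vectors.

The particle numbers $x_c$, $c\in C$, are independent Poisson variables with mean $p$, and $b=Ax$. Put
\begin{equation}\label{eq:parameters}
k=p|C|,\qquad \mu=pd,\qquad \lambda=d\,\mu^{\ell-1}.
\end{equation}
Thus $k$ is the expected number of particles and $\mu$ is the number of particles per pixel. We call $\lambda$ the \textbf{density parameter}. Away from the lateral boundary, it is asymptotically the number of ghosts per particle. We let $d\to\infty$ with $a$ and $\lambda$ fixed, so that $\mu\to0$ and $k\to\infty$.

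As in \cite{PS}, the \textbf{reduced system} consists of the rays with $b_r>0$ and the set $C_b$ of cells all of whose rays have this property. A cell $c\in C_b$ with $x_c=0$ is a \textbf{ghost}.

\subsection{Reconstruction Algorithm}
For $c\in C_b$ and $r\ni c$, define messages in $[0,\infty]$ by
\begin{equation}\label{eq:BP}
G^0_{r\to c}=\frac{|r|}{d},\qquad
G^{n+1}_{r\to c}=\sum_{c'\in r\cap C_b,\;c'\ne c}\Big(\lambda\prod_{r'\ni c',\;r'\ne r}G^n_{r'\to c'}\Big)^{-1},
\end{equation}
with $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. The \textbf{estimate after $n$ rounds} is
\begin{equation}\label{eq:estimate}
\hat x^n_c=\frac1{1+U^n_c},\qquad U^n_c=\lambda\prod_{r\ni c}G^n_{r\to c},
\end{equation}
for $c\in C_b$, and $\hat x^n_c=0$ otherwise. This is belief propagation for the constraint that each ray of the reduced system contains one particle. Finding $C_b$ takes $O(kd)$ look-ups on average. Each round then takes $O(|C_b|)$ arithmetic operations, which is $O(k)$ on average by Lemma \ref{lem:ghost}.

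\subsection{Probabilistic Tools}
Let $\xi$ be a Poisson process with finite intensity measure $\nu$. Mecke's formula states that, for $f\ge0$,
\begin{equation}\label{eq:Mecke}
\EE\sum_{w\in\xi}f(w,\xi)=\int\EE f(w,\xi+\delta_w)\,\nu(dw).
\end{equation}
If $\xi_t$ has intensity $(1-t)\nu+t\nu'$ with $\nu,\nu'$ finite, and $f$ grows at most polynomially in the number of points, then
\begin{equation}\label{eq:Russo}
\frac{d}{dt}\EE f(\xi_t)=\int\EE\big[f(\xi_t+\delta_w)-f(\xi_t)\big]\,(\nu'-\nu)(dw).
\end{equation}
See \cite[Ch.~4 and 19]{LP}. We also use Harris' inequality \cite{Harris}: for decreasing events of independent random variables, the probability of the intersection is at least the product of the probabilities.

\subsection{Related Work}
The reduced system and its expected dimensions are due to \cite{PS}, and further geometries are treated in \cite{PSS}. Bresler, Guo, Polyanskiy and Yao \cite{BGPY} found the critical exponents for recovering a random hypergraph from its graph projection. The $3$-uniform case is the non-partite analogue of three orthogonal cameras. Their results do not determine critical constants. Belief propagation was applied to discrete tomography, with numerical evidence, in \cite{GKMZ}.

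If the ghosts are replaced by independent, uniformly random $\ell$-tuples of rays, one obtains the planted matching problem on hypergraphs. Adomaityte, Toshniwal, Sicuro and Zdeborov\'a \cite{ATSZ} studied it by the cavity method. They use the iteration \eqref{eq:BP} in logarithmic variables and the associated Bethe functional, and they predict that the iteration stops short of the statistical threshold. Villani and Yang \cite{VY} enclosed that threshold rigorously in a short interval near $e^{\ell-1}-\frac12$. Their polynomial-time algorithms reach $\lambda$ of order at most $\ell$, and they conjecture a computational gap. The two explicit bounds in Section \ref{sec:bounds} equal their elementary bounds for that model. These results do not apply to tomography, where $A$ is deterministic and the ghosts are functions of the particles.

Threshold saturation by spatial coupling is due to Kudekar, Richardson and Urbanke \cite{KRU}. It has been used to design optimal random sensors for compressive sensing \cite{KMSSZ,DJM} and group testing \cite{CGHL}. Section \ref{sec:front} adapts the method of shifting a monotone profile in a potential \cite{YJNP,KYMP}. Section \ref{sec:optimal} combines it with an area argument in the spirit of \cite{MMRU}; see \cite{GMU} for coupling as a proof technique. What we add is that these arguments apply to a given tomographic matrix, without any randomness in the sensor, and that they yield matching bounds.

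\section{Critical Density and Weak Recovery}\label{sec:main}

\subsection{Main Result}
For $u\ge0$, $v\in[0,1]$ and an integrable random variable $G\ge0$, put
\begin{gather*}
g(u)=(1+u)\log(1+u)-u\log u,\qquad \Gamma(v)=v+(1-v)\log(1-v),\\
J(G)=\int_0^\infty\Gamma\big(1-\EE e^{-\tau G}\big)\,\dtau .
\end{gather*}
The integral is finite because $0\le\Gamma(v)\le v^2$. We have $J(tG)=tJ(G)$ for $t\ge0$, and $J(1)=1$.

\begin{definition}
The \textbf{limit entropy} and the \textbf{critical value} are
\begin{equation}\label{eq:s}
s(\lambda)=\sup F_\lambda(G_1,\dots,G_\ell),\qquad
\lambda_\ell=\inf\{\lambda>0\colon s(\lambda)>0\},
\end{equation}
where the supremum is over independent integrable $G_i\ge0$, and
\[
F_\lambda(G_1,\dots,G_\ell)=\EE\,g(\lambda G_1\cdots G_\ell)-\sum_{i=1}^\ell J(G_i).
\]
\end{definition}
Neither quantity depends on $D$ or on the viewing directions.

\begin{theorem}\label{thm:main}
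In the setting of Section \ref{sec:setup}, the following statements hold.
\begin{itemize}
\item[(a)] If $\lambda<\lambda_\ell$, then for every aspect ratio $a$,
\[
\lim_{n\to\infty}\limsup_{d\to\infty}\frac1k\,\EE\|\hat x^n-x\|_1=0 .
\]
\item[(b)] If $\lambda>\lambda_\ell$, then for all sufficiently large $a$,
\[
\liminf_{d\to\infty}\;\inf_{\tilde x}\frac1k\,\EE\|\tilde x(b)-x\|_1\ge\frac{s(\lambda)^2}{3(1+\lambda)}>0,
\]
where the infimum is over all estimators, efficient or not.
\item[(c)] For every $\lambda>0$, as $a\to\infty$,
\[
s(\lambda)-O(a^{-1/2})\le\liminf_{d\to\infty}\frac{H(x\,|\,b)}k\le\limsup_{d\to\infty}\frac{H(x\,|\,b)}k\le s(\lambda).
\]
\item[(d)] If $s$ is differentiable at $\lambda$, which holds for all but countably many $\lambda$, then
\[
\lim_{a\to\infty}\limsup_{n\to\infty}\limsup_{d\to\infty}\frac1k\,\EE\big\|\hat x^n-\EE[x\,|\,b]\big\|_1=0 .
\]
\item[(e)] We have $e^{\ell-1}-2<\lambda_\ell<e^{\ell-1}$. Moreover, $6.17<\lambda_3<6.9$ and $18.9<\lambda_4<19.6$.
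\end{itemize}
\end{theorem}

\begin{remark}
The algorithm reads only the support of $b$. It therefore locates the particles as in (a) even if they have unknown positive brightnesses and the non-zero entries of $A$ are replaced by unknown positive numbers. Statements (b)--(d) concern the full data $b$ for equally bright particles and the unperturbed matrix.
\end{remark}

\begin{remark}
Under the coordinate change $(u_1,u_2,u_3)\mapsto(u_1,u_2,u_1+u_2+u_3)$, the three orthogonal cameras of \cite{PS} become $\theta_i=(1,0),(0,1),(0,0)$. The theorem thus covers these cameras with a sheet perpendicular to the space diagonal. It does not give the threshold of the axis-parallel cube, in which all rays have the same length. It also concerns the fraction of errors, and does not assert that every single particle is recovered.
\end{remark}

\subsection{Properties of the Variational Problem}
Put $\kappa_\tau(w)=w(1-e^{-\tau/w})$ and $\kappa_\tau(0)=0$. This function of $w$ is continuous, increasing, concave and at most $\min(w,\tau)$. We have
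\begin{equation}\label{eq:pairing}
g(uw)=\int_0^\infty(1-e^{-\tau u})\,\kappa_\tau(w)\,\dtau .
\end{equation}
Indeed, after the substitution $\tau=wt$, both sides are functions of $y=uw$ that vanish at $0$. Their derivatives agree by Frullani's integral $\int_0^\infty e^{-ty}(1-e^{-t})\,dt/t=\log(1+1/y)$.

For an integrable $W\ge0$, let $\Pi(W)$ be the law of $G=\sum_{w\in\xi}1/w$, where $\xi$ is a Poisson process with intensity $w\Pr(W\in dw)$. Then
\begin{equation}\label{eq:Pi}
\EE e^{-\tau G}=\exp\big(-\EE\kappa_\tau(W)\big),\qquad \EE G=\Pr(W>0)\le1 .
\end{equation}

\begin{lemma}\label{lem:var}
\begin{itemize}
\item[(a)] The supremum in \eqref{eq:s} is attained. At every maximizer, $G_i$ has law $\Pi(\lambda\prod_{j\ne i}G_j)$ for all $i$.
\item[(b)] The function $s$ is nonnegative, nondecreasing and convex in $\log\lambda$, and
\begin{equation}\label{eq:s-bounds}
g(\lambda)-\ell\le s(\lambda)\le\log(1+\lambda e^{1-\ell}).
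\end{equation}
\item[(c)] At every maximizer, $U=\lambda G_1\cdots G_\ell$ satisfies
\[
\EE\log(1+U)\le s(\lambda)+(\ell-1)\lambda s'_+(\lambda).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $G,W\ge0$ be independent and integrable, and put $v(\tau)=1-\EE e^{-\tau G}$ and $\psi(\tau)=\EE\kappa_\tau(W)$. By \eqref{eq:pairing},
\begin{equation}\label{eq:Legendre}
\EE g(GW)-J(G)=\int_0^\infty\big(v\psi-\Gamma(v)\big)\dtau\le\int_0^\infty\big(e^{-\psi}-1+\psi\big)\dtau .
\end{equation}
Since $\Gamma'(v)=-\log(1-v)$ is strictly increasing, equality holds exactly if $v=1-e^{-\psi}$, that is, if $G$ has law $\Pi(W)$. This gives the equations for a maximizer. Updating $G_1,\dots,G_\ell$ in turn also shows that the supremum may be restricted to the compact set $\calP^\ell$. There $F_\lambda$ is continuous: the first term by uniform integrability, as $g(u)=o(u)$ for $u\to\infty$, and $J$ by dominated convergence, as $v\le\min(1,\tau)$.

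(b) The function $\eta(u)=ug'(u)=u\log(1+1/u)$ increases from $0$ to $1$. So each $F_\lambda$, and hence $s$, is nondecreasing and convex in $\log\lambda$. The choices $G_i=0$ and $G_i=1$ give the lower bounds.

For the upper bound we use the elementary inequality
\begin{equation}\label{eq:log}
\log(1/y)\le(1-y)/\sqrt y,\qquad 0<y\le1 .
\end{equation}
With $y=u/(1+u)$ it gives $(g')^2+g''\le0$, so $e^g$ is concave. As $e^{g(0)}=1$ and $e^{g(u)}/u\to e$, we obtain
\begin{equation}\label{eq:g-lower}
g(u)\ge\log(1+eu).
\end{equation}
Next, $\psi(\tau)\le\tau$ and $\psi'(\tau)=\EE e^{-\tau/W}$. Integration by parts and Frullani's integral show that the right-hand side of \eqref{eq:Legendre} equals
\[
\int_0^\infty(1-e^{-\psi})\,\psi'\,\frac{d\tau}\tau\le\EE\log(1+W)\le\EE g(W/e).
\]
Apply this successively to $G=G_\ell,\dots,G_1$, omitting the last inequality in the final step. The result is $F_\lambda\le\log(1+\lambda e^{1-\ell})$.

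(c) Stationarity under the scaling $G_i\mapsto tG_i$ gives $J(G_i)=\EE\eta(U)$ for every $i$. Since $g(u)=\log(1+u)+\eta(u)$, it follows that $\EE\log(1+U)=s(\lambda)+(\ell-1)\EE\eta(U)$. Finally, $s(\lambda')\ge F_{\lambda'}(G_1,\dots,G_\ell)$ with equality at $\lambda'=\lambda$, so $\EE\eta(U)\le\lambda s'_+(\lambda)$.
\end{proof}

\section{Reduced System}\label{sec:reduced}

The graph of $A$ contains many short cycles. We show that the reduced system is nevertheless locally a tree, and we compute the laws of the messages on it. Fix a linear functional $\sigma$ on $\R^{D-1}$ such that the numbers $\sigma_i=\sigma(\theta_i)$ are distinct.

\subsection{Expected Number of Ghosts}

\begin{lemma}\label{lem:ghost}
Let $c\in C$ and $\emptyset\ne I\subseteq[\ell]$. The probability that every ray $r_i(c)$, $i\in I$, contains an occupied cell other than $c$ is at most $\prod_{i\in I}\big(p|r_i(c)|\big)+O(p)$. For $I=[\ell]$, the error term is $O(p\mu)$. In particular,
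\begin{equation}\label{eq:Cb}
\EE|C_b|\le\big(1+\lambda+O(\mu)\big)k .
\end{equation}
The implied constants depend only on the directions.
\end{lemma}

\begin{proof}
The product bounds the probability that different occupied cells can be chosen on the rays. Otherwise one of the $O(1)$ cells other than $c$ that lie on two of the rays is occupied, which has probability $O(p)$. If $I=[\ell]$, then by \eqref{eq:distinct} this cell misses one of the rays. That ray needs a further particle, which costs a factor $\mu$. For \eqref{eq:Cb}, note that $\mu^\ell=\lambda p$.
\end{proof}

\subsection{Distribution of the Messages}
Let $\Omega=(0,a)^{D-1}\times(0,1)$ be the rescaled sheet. The \textbf{line} $r=(i,y)$, $y\in\R^{D-1}$, consists of the points $(y+\theta_i\zeta,\zeta)$. Let $L(r)\le1$ be the measure of the set of depths $\zeta$ at which it lies in $\Omega$, and let $r_i(\omega)$ be the line of camera $i$ through the point $\omega$. For lines $r=(i,y)$ meeting $\Omega$, define laws recursively by
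\begin{equation}\label{eq:DE}
G^0_r=L(r),\qquad G^{n+1}_r\sim\Pi(W^n_r),\qquad
W^n_r=\mathbf 1_\Omega(\omega)\,\lambda\prod_{j\ne i}G^n_{r_j(\omega)} .
\end{equation}
Here $\omega$ is the point of $r$ at a uniform depth in $(0,1)$, and the factors are independent given $\omega$. Similarly, let
\[
U^n=\lambda\prod_{i=1}^\ell G^n_{r_i(\omega)},\qquad\omega\text{ uniform in }\Omega .
\]

\begin{proposition}\label{prop:DE}
Fix $a,\lambda,n$, and let $f\colon[0,\infty]\to\R$ be continuous. As $d\to\infty$,
\begin{equation}\label{eq:limit}
\frac1k\,\EE\sum_{c\in C_b}x_cf(U^n_c)\to\EE f(U^n),\qquad
\frac1k\,\EE\sum_{c\text{ ghost}}f(U^n_c)\to\EE\big[U^nf(U^n)\big],
\end{equation}
where the second statement assumes $f(\infty)=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the limit tree.} The vertices of the tree are alternately cells and rays. Cells are points of $\Omega$, labeled particle or ghost, and rays are lines. The root is a cell, and its children are the $\ell$ lines through it. The children of any other cell are the $\ell-1$ remaining lines through it. The ghost children of a line $r$ of camera $i$ form a Poisson process on $r\cap\Omega$ with intensity $\lambda\prod_{j\ne i}L(r_j(\omega))$ per unit depth. Let $\Lambda(r)$ be its total mass. If the parent of $r$ is a ghost, then $r$ also has one particle child, uniform on $r\cap\Omega$. All choices are independent. We give a particle root the density $1/|\Omega|$ and a ghost root the density $\lambda\prod_iL(r_i(\omega))/|\Omega|$. This defines a finite measure on trees.

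Truncate the tree at distance $2n+1$ from the root, and call the rays at smaller distance \emph{inner}. For each ray at distance $2n+1$ whose parent is a ghost, also keep its particle child and the rays of that particle. Now every cell is adjacent to $\ell$ rays, and every ray to exactly one particle. If there are $N_g$ ghosts and $N_p$ particles, there are $\ell N_p$ rays, and counting edges gives
\begin{equation}\label{eq:count}
N_p=(\ell-1)N_g+1 .
\end{equation}
Order the ghost children of each ray by depth. A truncated tree is then specified by its finite combinatorial shape and its \emph{parameters}: the position of the root and the depths of the other cells. For a given shape, the measure has density
\begin{equation}\label{eq:density}
|\Omega|^{-1}\lambda^{N_g}\prod_{r\text{ inner}}e^{-\Lambda(r)}
\end{equation}
on the open set of parameters for which all cells lie in $\Omega$ and the ghost siblings are ordered. Indeed, each factor $L(r)$ in the intensity of a ghost cancels against the density $1/L(r)$ of the particle on $r$.

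\emph{Step 2: no accidental intersections.} Passing through a cell of depth $\zeta$ from a line $(i,y)$ to a line $(j,y')$ gives $\sigma(y'-y)=(\sigma_i-\sigma_j)\zeta$. So for any two rays of the tree, $\sigma(y'-y)$ is a linear form in the depths. Its coefficients are non-zero exactly at the cells of the connecting path. Hence, for almost all parameters, different ray vertices are different lines.

If three of them, $(i,y),(j,y'),(m,y'')$, belong to different cameras and have a common point, then
\begin{equation}\label{eq:concurrent}
\frac{\sigma(y'-y)}{\sigma_i-\sigma_j}=\frac{\sigma(y''-y)}{\sigma_i-\sigma_m}.
\end{equation}
Suppose this holds identically in the depths. Then the two paths starting at $(i,y)$ contain the same cells, so they agree up to their last cell. If they contained more than one cell, the first cell would have the same non-zero coefficient in both numerators. This is impossible, because the denominators differ. Hence, for almost all parameters, \eqref{eq:concurrent} holds only for three rays adjacent to one cell.

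Fix such parameters, multiply them by $d$ and round up. Starting from the root, this defines a \emph{lattice tree} of cells and rays of $A$, whose positions differ from the scaled ones by $O(1)$. For large $d$, its cells lie in $C$ and its rays are distinct. Three of its rays share a cell only if they are adjacent to one cell of the tree. Two vertices of a tree have at most one common neighbor. Using $\ell\ge3$ and \eqref{eq:distinct}, we conclude:
\begin{equation}\label{eq:foreign}
\text{every cell outside the lattice tree has a ray outside the lattice tree.}
\end{equation}

\emph{Step 3: probability of a lattice tree.} Let $E_1$ be the event that, on the rays of the lattice tree, $x$ equals $1$ at its particles and $0$ elsewhere. Then $\Pr(E_1)=(1-O(\mu))p^{N_p}$. Let $E_2$ be the event that no inner ray contains a cell of $C_b$ outside the tree.

Given $E_1$, the entries of $x$ off the rays of the tree are still independent Poisson variables. A ray outside the tree contains no particle of the tree, so only these entries can light it. Consider a cell $c$ outside the tree on an inner ray $r$ of camera $i$. If $c$ lies on no other ray of the tree, Lemma \ref{lem:ghost} gives
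\[
\Pr(c\in C_b\,|\,E_1)\le\frac\lambda d\prod_{j\ne i}\frac{|r_j(c)|}d+O(p).
\]
For lines meeting $\Omega$, the lengths of the approximating lattice rays divided by $d$ converge to $L$. As $dp\to0$, the sum of these bounds over $c\in r$ tends to $\Lambda(r)$. There are $O(1)$ remaining cells, and by \eqref{eq:foreign} each has $\Pr(c\in C_b\,|\,E_1)\le\mu$. The events $\{c\notin C_b\}$ are decreasing, so Harris' inequality gives
\[
\liminf_{d\to\infty}\Pr(E_2\,|\,E_1)\ge\prod_{r\text{ inner}}e^{-\Lambda(r)} .
\]
There are $d^{D+N_p+N_g-1}$ lattice trees per unit volume of parameters, and by \eqref{eq:count},
\[
k^{-1}d^{D+N_p+N_g-1}p^{N_p}=|\Omega|^{-1}\lambda^{N_g}.
\]
We have thus recovered \eqref{eq:density} as an asymptotic lower bound.

On $E_1\cap E_2$, the lattice tree can be read off from $x$ and its root. So these events are disjoint for different lattice trees with the same root $c$. On $E_1\cap E_2$, moreover, $U^n_c$ is the value that \eqref{eq:BP} produces on the tree. It depends continuously on the positive initial messages, which converge to the values $L(r)$.

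Let $0\le f\le1$, and consider $k^{-1}\EE\sum f(U^n_c)$, summed either over occupied cells or over ghosts. By Fatou's lemma, its lower limit is at least the corresponding integral for the tree measure. The same holds for $1-f$. For the constant function $1$, the upper limit is at most the mass of the corresponding root density, by Lemma \ref{lem:ghost} in the case of ghosts. Therefore both sums converge to the tree integrals, and by linearity they do so for all continuous $f$. Weighting occupied cells by $x_c$ changes the first sum by $O(p)$.

\emph{Step 4: messages on the tree.} Let $G$ and $\hat G$ denote the message that a line $r$ sends to its parent after a given number of rounds, when the parent is a particle or a ghost, respectively. We claim that $G$ has the law \eqref{eq:DE} and that
\begin{equation}\label{eq:bias}
L(r)\,\EE f(\hat G)=\EE[Gf(G)]\qquad\text{for measurable }f\ge0\text{ with }f(\infty)=0 .
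\end{equation}
In particular $G<\infty$ and $\hat G>0$, so that $0\cdot\infty$ never occurs. Initially $G=\hat G=L(r)$, and the claim holds.

Assume it after $m$ rounds. Mark each child of $r$ by $\lambda$ times the product of the messages it receives from its children. By \eqref{eq:bias}, applied to each of the $\ell-1$ factors, the finite marks of the ghost children form a Poisson process with intensity $w\Pr(W^m_r\in dw)$. So the next message $G$ has law $\Pi(W^m_r)$. On $w>0$, the mark of a particle child has law $\Pr(W^m_r\in dw)/L(r)$, while the mark $0$ gives $\hat G=\infty$. By \eqref{eq:Mecke},
\[
\EE[Gf(G)]=\int_{w>0}\EE f(G+1/w)\,\Pr(W^m_r\in dw)=L(r)\,\EE f(\hat G).
\]
This proves the claim. At a particle root it gives the first limit in \eqref{eq:limit}. At a ghost root, applying \eqref{eq:bias} to all $\ell$ factors gives the second.
\end{proof}

\section{The Recovery Front}\label{sec:front}

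\subsection{Monotonicity}
Write $G\preceq G'$ if $\EE f(G)\le\EE f(G')$ for every bounded, continuous, nondecreasing and concave $f$ on $[0,\infty)$. By monotone convergence, boundedness may be dropped. This order is preserved by independent products, mixtures and weak limits. Every law in $\calP$ is $\preceq1$ by Jensen's inequality. Monotone sequences in $\calP$ converge weakly, because their Laplace transforms are monotone.

\begin{lemma}\label{lem:monotone}
If $W\preceq W'$ are integrable, then $\Pi(W)\preceq\Pi(W')$.
\end{lemma}

\begin{proof}
Let $G_t$ have law $\Pi(W_t)$, where $W_t$ is the mixture of $W$ and $W'$ with weights $1-t$ and $t$. For a bounded test function $f$, \eqref{eq:Russo} gives
\[
\frac d{dt}\EE f(G_t)=\EE f_t(W')-\EE f_t(W),\qquad f_t(w)=w\,\EE\big[f(G_t+1/w)-f(G_t)\big],
\]
with $f_t(0)=0$. The function $f_t$ is the perspective of a bounded concave function vanishing at $0$. It is therefore continuous, nondecreasing and concave, and the derivative is nonnegative.
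\end{proof}

\subsection{Saturation}

\begin{proposition}\label{prop:front}
For all $a$ and $\lambda$,
\[
\limsup_{n\to\infty}\EE\log(1+U^n)\le s(\lambda)+(\ell-1)\lambda s'_+(\lambda).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: comparison with a one-sided profile.} A \emph{profile} is a family $B=(B_{i,t})_{i\in[\ell],\,t\in\R}$ in $\calP$ that is nondecreasing in $t$. Put
\[
W_{i,t}[B]=\lambda\prod_{j\ne i}B_{j,\;t+(\sigma_i-\sigma_j)\zeta},
\]
where $\zeta$ is uniform in $(0,1)$ and the factors are independent given $\zeta$. Let $B^-=(B_1^-,\dots,B_\ell^-)$ be a maximizer of $F_\lambda$. Choose $t_0$ with $\sigma(y)\ge t_0$ for all lines $(i,y)$ that meet $\Omega$. Define
\[
B^n_{i,t}=B^-_i\quad(t<t_0),\qquad\qquad
B^0_{i,t}=1,\quad B^{n+1}_{i,t}=\Pi\big(W_{i,t}[B^n]\big)\quad(t\ge t_0).
\]
By Lemmas \ref{lem:var}(a) and \ref{lem:monotone} and induction, each $B^n$ is a profile, $B^-_i\preceq B^{n+1}_{i,t}\preceq B^n_{i,t}$, and
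\[
G^n_{(i,y)}\preceq B^n_{i,\sigma(y)}\qquad\text{for all lines meeting }\Omega .
\]
For the last relation we use that the indicator in \eqref{eq:DE} only decreases $W^n_r$. Let $B=\lim_nB^n$ and $B^+_i=\lim_{t\to\infty}B_{i,t}$. By uniform integrability and dominated convergence,
\[
\limsup_{n\to\infty}\EE\log(1+U^n)\le\EE\log(1+\lambda B^+_1\cdots B^+_\ell).
\]
By Lemma \ref{lem:var}(c), it suffices to show that $B^+$ is also a maximizer.

\emph{Step 2: properties of the limit profile.} Put
\[
v_{i,t}(\tau)=1-\EE e^{-\tau B_{i,t}}\le\min(1,\tau),\qquad
\chi_{i,t}(\tau)=\EE\kappa_\tau\big(W_{i,t}[B]\big)\le\min(\lambda,\tau).
\]
Both are nondecreasing in $t$, and
\begin{equation}\label{eq:sub}
\Gamma'(v_{i,t})\le\chi_{i,t}.
\end{equation}
For $t\ge t_0$, equality holds by \eqref{eq:Pi} and bounded convergence. For $t<t_0$, we use $B^-_j\preceq B_{j,t'}$ for all $t'$, together with Lemma \ref{lem:var}(a).

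By monotonicity, $t\mapsto B_{j,t}$ is weakly continuous outside a countable set. Since $\sigma_i\ne\sigma_j$, for each $t$ the points $t+(\sigma_i-\sigma_j)\zeta$ avoid this set for almost all $\zeta$. Hence $t\mapsto\chi_{i,t}(\tau)$ is continuous. Being bounded and monotone, it is uniformly continuous.

\emph{Step 3: shifting the profile.} For a bounded monotone function $f$ and $\delta>0$,
\begin{equation}\label{eq:shift}
\int_\R\big(f(t+\delta)-f(t)\big)\,dt=\delta\big(f(\infty)-f(-\infty)\big).
\end{equation}
Apply this to $f(t)=\EE g(\lambda\prod_iB_{i,t-\sigma_i\zeta})$, whose limits are $\Phi^\pm=\EE g(\lambda\prod_iB_i^\pm)$, and integrate over $\zeta\in(0,1)$. Split the difference into $\ell$ terms by shifting one factor at a time, and express the $i$-th term through \eqref{eq:pairing}, with $u$ the $i$-th factor. This term can only decrease if we undo the shifts of the other factors. After the substitution $t\mapsto t+\sigma_i\zeta$, we obtain
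\[
\delta(\Phi^+-\Phi^-)\ge\sum_i\int_0^\infty\!\!\int_\R(v_{i,t+\delta}-v_{i,t})\,\chi_{i,t}\;dt\,\dtau .
\]
On the other hand, by \eqref{eq:shift}, the convexity of $\Gamma$ and \eqref{eq:sub},
\begin{align*}
\delta\big(J(B^+_i)-J(B^-_i)\big)&=\int_0^\infty\!\!\int_\R\big(\Gamma(v_{i,t+\delta})-\Gamma(v_{i,t})\big)\,dt\,\dtau\\
&\le\int_0^\infty\!\!\int_\R(v_{i,t+\delta}-v_{i,t})\,\chi_{i,t+\delta}\;dt\,\dtau .
\end{align*}
Subtract, divide by $\delta$, and use $\int_\R(v_{i,t+\delta}-v_{i,t})\,dt\le\delta\min(1,\tau)$. This gives
\[
F_\lambda(B^+)-F_\lambda(B^-)\ge-\sum_i\int_0^\infty\min(1,\tau)\,\sup_t(\chi_{i,t+\delta}-\chi_{i,t})\,\dtau .
\]
The supremum is at most $\min(\lambda,\tau)$, and by Step 2 it tends to $0$ as $\delta\to0$. Dominated convergence yields $F_\lambda(B^+)\ge F_\lambda(B^-)=s(\lambda)$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}(a))]
By Proposition \ref{prop:DE}, occupied cells and ghosts each contribute $\EE[U^n/(1+U^n)]$ to the limit of $k^{-1}\EE\|\hat x^n-x\|_1$. Multiple occupations contribute only $O(p)$. The limit is thus at most $2\,\EE\log(1+U^n)$. For $\lambda<\lambda_\ell$, the function $s$ vanishes near $\lambda$, and Proposition \ref{prop:front} completes the proof.
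\end{proof}

\section{Optimality}\label{sec:optimal}

The performance of any estimator bounds the growth of $H(x\,|\,b)$ with the density. We will see that the bound given by belief propagation already integrates to the total growth, which leaves no room for a better estimator.

\subsection{Entropy and Estimation}
We parametrize the density by $\rho=\lambda^{1/(\ell-1)}$, which is proportional to $p$ and to $k$. With $\bar x=\EE[x\,|\,b]$, put
\[
h_d(\rho)=\frac\rho k\,H(x\,|\,b),\qquad
m_d(\rho)=\frac1k\sum_c\EE\Big[x_c\log\frac{x_c}{\bar x_c}\Big],\qquad
S(\rho)=\rho\,s(\rho^{\ell-1}).
\]
Both $h_d$ and $S$ tend to $0$ as $\rho\to0$. By Lemma \ref{lem:var}(b), $S$ is locally Lipschitz on $(0,\infty)$, with
\[
S'_\pm(\rho)=s(\lambda)+(\ell-1)\lambda s'_\pm(\lambda).
\]
We use the loss $\Delta(y,q)=y\log(y/q)-y+q\ge(\sqrt y-\sqrt q)^2$. For positive functions $q_c$ of $b$, conditioning on $b$ gives
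\begin{equation}\label{eq:Pythagoras}
\frac1k\,\EE\sum_{c\in C_b}\Delta(x_c,q_c)=m_d(\rho)+\frac1k\,\EE\sum_{c\in C_b}\Delta(\bar x_c,q_c).
\end{equation}
The next lemma is a variant of known identities for the Poisson channel \cite{AW}.

\begin{lemma}\label{lem:derivative}
We have $h_d'=m_d$, and $m_d(\rho)+\log\rho$ is nondecreasing.
\end{lemma}

\begin{proof}
Write $x!=\prod_cx_c!$, and let $Z(b)=\sum1/x'!$, summed over nonnegative integer vectors $x'$ with $Ax'=b$. Since $b$ determines the number of particles, $\Pr(x\,|\,b)=1/(x!\,Z(b))$. Hence
\[
H(x\,|\,b)=\EE\log\big(x!\,Z(Ax)\big),\qquad \bar x_c=Z(b-\col c)/Z(b).
\]
The function under the expectation does not depend on $p$ and lies between $0$ and $|C|+\log x!$. Removing a particle from $c$ decreases it by $\log(x_c/\bar x_c)$. So \eqref{eq:Russo} and \eqref{eq:Mecke} give $p\frac d{dp}H(x\,|\,b)=k\,m_d$, which is the first claim.

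The law of $b+\col c$ has density $\bar x_c/p$ with respect to the law of $b$. If $K_c$ denotes the corresponding relative entropy, then
\[
m_d+\log p=\frac1{|C|}\sum_c\big(\EE\log(1+x_c)-K_c\big).
\]
Increasing $p$ convolves both laws with the same distribution, which cannot increase $K_c$. It also increases $\EE\log(1+x_c)$.
\end{proof}

Now insert $q_c=\hat x^n_c+\veps$, with $\veps>0$, into \eqref{eq:Pythagoras}. We have $k^{-1}\sum_c\EE[x_c\log x_c]=O(p)$. Proposition \ref{prop:DE} gives
\begin{gather*}
\lim_{d\to\infty}\frac1k\,\EE\sum_{c\in C_b}x_c\log\frac1{q_c}\le\EE\log(1+U^n),\\
\lim_{d\to\infty}\frac1k\,\EE\sum_c\hat x^n_c=\EE\frac1{1+U^n}+\EE\frac{U^n}{1+U^n}=1 .
\end{gather*}
Together with \eqref{eq:Cb}, this shows
\begin{equation}\label{eq:key}
\limsup_{d\to\infty}\Big(m_d(\rho)+\frac1k\,\EE\sum_{c\in C_b}\Delta(\bar x_c,\hat x^n_c+\veps)\Big)\le\EE\log(1+U^n)+(1+\lambda)\veps .
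\end{equation}

\subsection{Entropy of the Posterior}

\begin{proof}[Proof (Theorem \ref{thm:main}(c))]
By \eqref{eq:key} and Proposition \ref{prop:front}, $\limsup_dm_d(\rho)\le S'_+(\rho)$ for every $\rho$. Taking $q_c=1$ in \eqref{eq:Pythagoras} and using \eqref{eq:Cb} shows that $m_d$ is bounded above, uniformly in $d$ and on bounded intervals of $\rho$. By Lemma \ref{lem:derivative} and Fatou's lemma,
\begin{equation}\label{eq:area}
\limsup_{d\to\infty}\big(h_d(\rho_2)-h_d(\rho_1)\big)\le S(\rho_2)-S(\rho_1),\qquad 0\le\rho_1<\rho_2 .
\end{equation}
The choice $\rho_1=0$ gives the upper bound.

For the lower bound we use $H(x\,|\,b)\ge H(x)-\sum_rH(b_r)$. A Poisson variable with mean $t$ has entropy $t\log(e/t)+O(t^2)$. Therefore
\[
H(x\,|\,b)\ge k\log\frac ep-\ell k\log\frac e\mu-p\sum_r|r|\log\frac d{|r|}-O(\mu k).
\]
Only rays near the lateral boundary have $|r|<d$. There are $O(|C|/(ad))$ of them, so the third term is $O(k/a)$. Since $\mu^\ell/p=\lambda$, the upper bound in \eqref{eq:s-bounds} yields
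\begin{equation}\label{eq:dense}
\liminf_{d\to\infty}h_d(\rho)\ge\rho\big(\log\lambda-\ell+1-O(1/a)\big)\ge S(\rho)-e^{\ell-1}\rho^{2-\ell}-O(\rho/a).
\end{equation}
The implied constant does not depend on $\rho$. Given $\rho$ and $a>\rho^2$, apply \eqref{eq:dense} at $\rho_2=\sqrt a$, and \eqref{eq:area} with $\rho_1=\rho$. As $\ell\ge3$, this gives $\liminf_dh_d(\rho)\ge S(\rho)-O(a^{-1/2})$.
\end{proof}

\subsection{Optimal Estimators}
For $0<\rho_1<\rho$, Lemma \ref{lem:derivative} gives
\[
m_d(\rho)\ge\frac{h_d(\rho)-h_d(\rho_1)}{\rho-\rho_1}-\log\frac\rho{\rho_1}.
\]
Using Theorem \ref{thm:main}(c) and then letting $\rho_1\uparrow\rho$, we obtain
\begin{equation}\label{eq:m-lower}
\liminf_{a\to\infty}\liminf_{d\to\infty}m_d(\rho)\ge S'_-(\rho)\ge s(\lambda).
\end{equation}

\begin{proof}[Proof (Theorem \ref{thm:main}(b))]
By \eqref{eq:log}, $y\log(1/y)\le|j-y|^{1/2}$ for every $y\ge0$ and every integer $j$. Hence, by the Cauchy--Schwarz inequality,
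\[
m_d(\rho)=O(p)+\frac1k\,\EE\sum_{c\in C_b}\bar x_c\log\frac1{\bar x_c}
\le O(p)+\Big(\frac{\EE|C_b|}k\cdot\frac{\EE\|x-\bar x\|_1}k\Big)^{1/2}.
\]
For any estimator, Jensen's inequality gives $\EE\|\bar x-\tilde x\|_1\le\EE\|x-\tilde x\|_1$. Thus $\EE\|x-\bar x\|_1\le2\,\EE\|x-\tilde x\|_1$. Since $s(\lambda)>0$, the claim follows from \eqref{eq:Cb} and \eqref{eq:m-lower}.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}(d))]
We have $|y-q|^2\le2(y+q)\,\Delta(y,q)$. Apply the Cauchy--Schwarz inequality and \eqref{eq:key}, and let $\veps\to0$. This gives
\[
\limsup_{d\to\infty}\frac1k\,\EE\|\hat x^n-\bar x\|_1\le2\Big(\EE\log(1+U^n)-\liminf_{d\to\infty}m_d(\rho)\Big)^{1/2}.
\]
Let $n\to\infty$ and then $a\to\infty$. By Proposition \ref{prop:front} and \eqref{eq:m-lower}, the upper limit of the bracket is at most $S'_+(\rho)-S'_-(\rho)$. This vanishes if $s$ is differentiable at $\lambda$. By Lemma \ref{lem:var}(b), there are at most countably many exceptions.
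\end{proof}

\section{Explicit Bounds and Discussion}\label{sec:bounds}

\subsection{Bounds on the Critical Value}
The entropy formula holds for a larger class of sensors, and it gives the same function $s$ for all of them. We can therefore bound $s$ by counting solutions for a convenient one.

\begin{proposition}\label{prop:annealed}
With $\phi(\alpha)=(\ell-2)\log\alpha-\frac{1-\alpha}\alpha\log(1-\alpha)$, we have
\[
s(\lambda)\le\sup_{0<\alpha\le1}\alpha\big(\log\lambda-\ell+1+\phi(\alpha)\big).
\]
\end{proposition}

\begin{proof}
An $N$-fold \emph{cover} of the sensor has cells $C\times[N]$ and rays $R\times[N]$. For each incidence $c\in r$ we choose a permutation $\pi_{rc}$ of $[N]$, and we put the cell $(c,j)$ on the ray $(r,\pi_{rc}(j))$. We keep $p$ and replace $k$ by $Nk$.

A cover inherits the ray lengths, the bound on the intersection of two rays, and \eqref{eq:distinct}. So Lemma \ref{lem:ghost} holds for it. Given a lift of its root, a lattice tree has a unique lift, which has distinct rays. The lift also satisfies \eqref{eq:foreign}: a cell with all its rays in the lift lies above a cell of the tree, and a lifted ray contains only one cell above that cell. So the proof of Proposition \ref{prop:DE} applies, uniformly in the cover. Apart from these two results, the proof of Theorem \ref{thm:main}(c) uses only the constant column sums and the ray lengths. Consequently, every sequence of covers satisfies
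\begin{equation}\label{eq:cover}
\liminf_{d\to\infty}\frac{H(x\,|\,b)}{Nk}\ge s(\lambda)-O(a^{-1/2}).
\end{equation}

Now fix $a$ and a large $d$, choose the permutations independently and uniformly, and let $N\to\infty$. Let $y$ be the indicator vector of the cells with exactly one particle, and let $Y$ be the number of binary vectors $y'$ with the same projections as $y$. Since $b$ and $x-y$ determine these projections, every cover satisfies
\[
H(x\,|\,b)\le H(x-y)+\EE\log Y,\qquad H(x-y)=O\big(Nk\,p\log(1/p)\big).
\]
Let $k_c$ be the number of ones of $y$ above $c\in C$. As $pe^{-p}<p$, with probability tending to $1$ we have $k_c\le pN$ for all $c$. The complementary event contributes $o(N)$ to $\EE\log Y$, because $Y\le2^{N|C|}$.

Fix $y$ with all $k_c\le pN$. Suppose $y'$ arises from $y$ by deleting $u_c$ ones and inserting $w_c$ ones above each $c$. There are at most $\prod_c\binom{k_c}{u_c}N^{w_c}/w_c!$ such vectors. Equal projections require
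\[
M_r:=\sum_{c\in r}u_c=\sum_{c\in r}w_c\le\mu N\qquad\text{for all }r\in R .
\]
Condition on the rays above $r$ that contain the deleted cells. The inserted cells must hit the same multiset of rays. This has probability at most $M_r!\,((1-2\mu)N)^{-M_r}$, independently for different $r$. By the multinomial theorem, $M_r!\le d^{M_r}\prod_{c\in r}w_c!$, and likewise with $u_c$ in place of $w_c$. Use the first bound for one camera and the second for the others. As $d^\ell=\lambda p^{1-\ell}$, the expected number of solutions of this type is at most
\[
\prod_{c\in C}\binom{k_c}{u_c}\Big(\frac{u_c!}{(pN)^{u_c}}\Big)^{\ell-1}\Big(\frac\lambda{(1-2\mu)^\ell}\Big)^{u_c}.
\]
By Stirling's formula, the factor with $u_c=\alpha pN>0$ is at most
\[
\exp\Big(pN\alpha\big(\log\lambda-\ell+1+\phi(\alpha)+O(\mu)\big)+O(\log N)\Big).
\]
Factors with $u_c=0$ equal $1$, which corresponds to $\alpha\to0$. There are at most $(N+1)^{2|C|}$ types. By Jensen's inequality, for each large $d$ there is thus a cover for which $H(x\,|\,b)/(Nk)$ exceeds the claimed supremum by at most $o(1)$ as $d\to\infty$. Compare with \eqref{eq:cover} and let $a\to\infty$.
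\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}(e))]
The function $\alpha^2\phi'(\alpha)=(\ell-1)\alpha+\log(1-\alpha)$ is concave and vanishes at $0$. It changes sign once in $(0,1)$, at $\alpha=1-\beta$, where $\beta=e^{-(\ell-1)(1-\beta)}$. Hence
\[
\max\phi=(\ell-2)\log(1-\beta)+(\ell-1)\beta\le\beta .
\]
Proposition \ref{prop:annealed} and the lower bound in \eqref{eq:s-bounds} now give
\begin{equation}\label{eq:explicit}
\frac1{\beta(1-\beta)^{\ell-2}}=e^{\ell-1-\max\phi}\;\le\;\lambda_\ell\;\le\;g^{-1}(\ell).
\end{equation}
By \eqref{eq:g-lower}, $g^{-1}(\ell)<e^{\ell-1}$. At $\alpha=1-2e^{1-\ell}$ we have $\alpha^2\phi'(\alpha)=\log2-2(\ell-1)e^{1-\ell}>0$. So $\beta<2e^{1-\ell}$, and $\lambda_\ell\ge e^{\ell-1}(1-\beta)>e^{\ell-1}-2$. The remaining bounds follow from \eqref{eq:explicit}: for $\ell=3$ we have $\beta=0.20318\ldots$ and $g(6.9)>3$, and for $\ell=4$ we have $\beta=0.05952\ldots$ and $g(19.6)>4$.
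\end{proof}

\subsection{Comparison with Criteria Based on Dimensions}
Away from the lateral boundary, the reduced system has about $\ell$ equations and $1+\lambda$ unknowns per particle. It is overdetermined up to $\lambda=\ell-1$, which corresponds to $k_{crit}$ in \cite{PS}. It has at most twice as many unknowns as equations up to $\lambda=2\ell-1$. This corresponds to $k_{opt}$, the value that \cite{PS} associates with an ideal random sensor. The following table compares these values with \eqref{eq:explicit}.

\begin{center}
\begin{tabular}{c|cc|cc}
$\ell$ & $\ell-1$ & $2\ell-1$ & lower bound on $\lambda_\ell$ & upper bound on $\lambda_\ell$\\ \hline
3 & 2 & 5 & 6.17 & 6.90\\
4 & 3 & 7 & 18.9 & 19.6\\
5 & 4 & 9 & 53.5 & 54.2\\
6 & 5 & 11 & 147.3 & 148.0
\end{tabular}
\end{center}

The tolerable number of ghosts per particle grows exponentially with the number of cameras, whereas both criteria grow linearly. There is no contradiction, since the criteria aim at exact uniqueness among all nonnegative solutions. They do not limit how many particles can be located.

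\section{Conclusions}
For noise-free tomography of equally bright random particles in a wide light sheet, recovery of all but a vanishing fraction of the particles has a sharp threshold at $(\lambda_\ell/d)^{1/(\ell-1)}$ particles per pixel. Within the model of Section \ref{sec:setup}, the constant depends only on the number $\ell\ge3$ of cameras. A simple iteration on the reduced system reaches this threshold without any modification of the sensor. Above the threshold it remains asymptotically optimal, except possibly at countably many densities. Our analysis gives no rate of convergence in $d$. Such rates, the removal of the last few errors, and optical blur remain to be studied.

\end{document}
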